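\documentclass[11pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\uu}{\bs u}
\newcommand{\om}{\bs\omega}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\mathrm{PF}}
\newcommand{\sik}{\kappa^{\scriptscriptstyle\Delta}}
\newcommand{\Hk}{\cl H^{\kappa}}
\newcommand{\Err}{\cl E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{Decoding the waves: the uniform error of asymmetric\\ random periodic features for every shift-invariant kernel}
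\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shift-invariant kernel can be estimated by the inner product of two vectors of random periodic features. The two periodic maps may be different and discontinuous, so that one of the vectors can be stored with one bit per entry. The available guarantee for this estimate on an infinite signal set is one-sided, requires a moment of the frequency distribution, and loses a logarithm of the accuracy.

We determine the order of the uniform error for every continuous shift-invariant kernel, every convex signal set in $\R^d$ and every number $m$ of features, up to an additive term $\sqrt{d/m}$. It is an entropy integral of the signal set in the metric of the kernel, and the periodic maps only affect the constants. In particular, up to that term, one-bit quantization changes the uniform error of random Fourier features by at most a universal factor, whatever the kernel. The maps only need a logarithmic modulus of continuity on average. The proof chains randomized codes from which the phases of a signal can be decoded. On arbitrary compact sets, we show that the covering radius in the earlier guarantee is too large in high dimension, and we find the optimal radius in that regime.
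\end{abstract}

\section{Introduction}

Kernel machines compare signals through a similarity function $\kappa(\x,\y)$. When $\kappa$ is shift-invariant, random Fourier features (RFF) turn this comparison into an inner product of $m$-dimensional vectors~\cite{RR}. A device that must store or transmit such vectors has an interest in quantizing them. Schellekens and Jacques~\cite{SJ} observed that if only one of the two vectors is quantized, the target kernel is unchanged up to scale. More generally, they studied the estimator
\begin{equation}\label{eq:est}
\wh\kappa_{f,g}(\x,\y):=\frac1m\sum_{j=1}^m f(\om_j^\top\x+\xi_j)\,g^*(\om_j^\top\y+\xi_j),
\end{equation}
where $f,g$ are periodic maps, the frequencies $\om_j$ are drawn from the spectral measure $\Lambda$ of $\kappa$, and the dithers $\xi_j$ are uniform. With $\kappa_{f,g}:=\E\,\wh\kappa_{f,g}$, the quantity of interest on a signal set $\Sigma\subset\R^d$ is the \emph{uniform error}
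\[
\Err^{f,g}_m(\Sigma):=\sup_{\x,\y\in\Sigma}\big|\wh\kappa_{f,g}(\x,\y)-\kappa_{f,g}(\x,\y)\big|.
\]
Their main result~\cite[Prop.~5]{SJ} assumes that $f$ and $g$ are $L$-Lipschitz on average, and that
\begin{equation}\label{eq:CL}
\E_{\om\sim\Lambda}|\om^\top\uu|\le C_\Lambda\|\uu\|_2,\qquad\forall\uu\in\R^d .
\end{equation}
It states that $\Err_m^{f,g}(\Sigma)\le\epsilon$ with high probability once $m\ge128\,\epsilon^{-2}\cl H_\eta(\Sigma)$, where $\cl H_\eta$ is the Kolmogorov entropy at a radius $\eta$ of order $\epsilon/(LC_\Lambda)$.

Several questions remain. Assumption~\eqref{eq:CL} excludes the Laplace kernel, although the method is seen to work for it in~\cite[Sec.~7]{SJ}. On a ball, the bound decays like $\sqrt{\log m/m}$, while RFF achieve $1/\sqrt m$~\cite{SS}. Finally, without a lower bound, we cannot tell what quantization really costs.

\paragraph{The error for an arbitrary kernel:}
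Let $\Hk_t(\Sigma)$ be the logarithm of the smallest number of reference signals such that every $\x\in\Sigma$ has similarity $\Re\kappa\ge1-t$ with one of them, and set
\begin{equation}\label{eq:PsiSigma}
\Psi_m(\Sigma):=\int_0^1\min\Big(1,\sqrt{\frac{\Hk_t(\Sigma)}{mt}}\Big)\,\ud t .
\end{equation}
Our main result (Prop.~\ref{prop:main}) shows that, for \emph{every} distribution $\Lambda$, every compact convex $\Sigma\subset\R^d$ and every $m$,
\begin{equation}\label{eq:intro}
c_{f,g}\,\Psi_m(\Sigma)-\sqrt{d/m}\ \le\ \E\,\Err_m^{f,g}(\Sigma)\ \le\ C\sqrt{\log(eL)}\,\big(\Psi_m(\Sigma)+\sqrt{d/m}\big).
\end{equation}
Here $C$ is universal, and $c_{f,g}$ depends only on the maps and is positive unless $fg^*=0$ almost everywhere. The factor $\sqrt{\log(eL)}$ is optimal. The result extends to much rougher maps and to finite unions of low-dimensional convex sets, such as bounded sparse signals. Since $\Psi_m$ does not involve $f$ or $g$, quantized and full-precision features obey the same two-sided estimate.

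\paragraph{Arbitrary compact sets:}
We also show that~\cite[Prop.~5]{SJ} does not hold as stated when $d$ is large compared to $\epsilon m$. We prove that it holds, up to constants, once the radius is multiplied by $\sqrt{\epsilon m/d}$, and that this factor is optimal when it is small (Props.~\ref{prop:counter} and~\ref{prop:compact}). A multiscale version removes the factor $\log(1/\epsilon)$ from the number of features for the usual low-complexity models.

\subsection{Related work}

\paragraph{Uniform bounds for random Fourier features:} The first bound~\cite{RR} was refined in~\cite{SuS}. Sriperumbudur and Szab\'o~\cite{SS} reached the rate $m^{-1/2}$ when $\Lambda$ has a second moment. Recently, Dutta and Dutta~\cite{DD} obtained relative and additive error bounds on manifolds for Gaussian scale mixtures with a finite mean scale. These works concern sinusoidal maps.

\paragraph{Random Fourier series:} For $f=g=\exp(\im\cdot)$, the estimator~\eqref{eq:est} is an empirical characteristic function. Marcus~\cite{Mar} found the entropy condition under which it satisfies a central limit theorem on an interval. Two-sided bounds for random sums of characters are due to Marcus and Pisier~\cite{MP} and, in great generality on compact groups, to Talagrand~\cite[Ch.~7]{Tal21}. For this pair of maps, \eqref{eq:intro} should be seen as a version of those results with an explicit dependence on the dimension, and our Lemma~\ref{lem:fourier} follows their method. Our contribution is that the same quantity governs general, possibly discontinuous, maps. A term-by-term expansion in harmonics does not give this, because the Fourier coefficients of a discontinuous map need not be summable.

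\paragraph{Quantized features:} Binary and general periodic features were studied in~\cite{RL,BRM}, and the asymmetric framework was applied to compressive learning in~\cite{ACL}. Other works design different quantizers~\cite{LL,ZKCS}, whereas we keep the estimator~\eqref{eq:est}. For tessellations by Gaussian hyperplanes, Dirksen, Mendelson and Stollenwerk~\cite{DMS} showed that a local term of order $\epsilon^{-3}$ is necessary. Our counterexample adapts their construction. The matching upper bound in Prop.~\ref{prop:compact} uses only~\eqref{eq:CL}.

\paragraph{Chaining with randomized approximations:} Chaining has been combined with PAC-Bayesian and rate--distortion arguments in~\cite{AB,ZTL,Liu}. Sec.~\ref{sec:codes} belongs to this line, and its last step is a randomized form of bracketing~\cite{Oss}. The code of Sec.~\ref{sec:convex} draws on two further ideas: the large Fourier coefficients of a large set are highly structured, as in Chang's lemma~\cite{Chang}, and a phase can be found precisely from rough measurements of its multiples, as in Kitaev's phase estimation~\cite{Kit}.

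\subsection{Paper organization}
Sec.~\ref{sec:prelim} collects definitions and classical tools. Sec.~\ref{sec:codes} bounds the uniform error by the cost of coding the phases $\om^\top\x$. We prove~\eqref{eq:intro} in Sec.~\ref{sec:convex} and treat arbitrary compact sets in Sec.~\ref{sec:compact}. Sec.~\ref{sec:semi} draws the consequences for one-bit features, and Sec.~\ref{sec:concl} concludes.

\subsection{Notations}
We write $|t|_\T$ for the distance from $t$ to $2\pi\mathbb Z$, $\mathbb B_2^d$ for the Euclidean unit ball, $\vol$ for the Lebesgue measure, $\KL$ for the Kullback--Leibler divergence, and $\log_+:=\max(\log,0)$. The variables $\sigma_j$ are uniform signs and the $\gamma_j,\gamma'_j$ are standard Gaussians, all independent of each other and of everything else. The letters $C,C',c,c'$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. All given maps are Borel, so the suprema we take are universally measurable.

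\section{Preliminaries}\label{sec:prelim}

\subsection{Signals and kernels}
Throughout, $\Sigma\subset\R^d$ is nonempty and compact, $\Lambda$ is any probability distribution on $\R^d$, and $\kappa(\x,\y)=\sik(\x-\y):=\E_{\om\sim\Lambda}e^{\im\om^\top(\x-\y)}$. By Bochner's theorem, this covers all continuous, normalized, shift-invariant positive definite kernels. We measure dissimilarity by
\[
\psi(\uu):=1-\Re\sik(\uu)=\E(1-\cos\om^\top\uu)=\tfrac12\E|e^{\im\om^\top\uu}-1|^2 .
\]
The function $\sqrt\psi$ is continuous, even and subadditive.

\begin{definition}[Entropies]
The Kolmogorov entropy $\cl H_\eta(\Sigma)$ is the logarithm of the smallest size of a set $\cl S\subset\Sigma$ such that each $\x\in\Sigma$ has some $\y\in\cl S$ with $\|\x-\y\|_2\le\eta$. The \emph{kernel entropy} $\Hk_t(\Sigma)$ is defined in the same way from the condition $\psi(\x-\y)\le t$.
\end{definition}

Both are finite by compactness. For a nonincreasing $h\ge0$ on $(0,1]$, let
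\[
\Psi_m[h]:=\int_0^1\min\big(1,\sqrt{h(t)/(mt)}\big)\,\ud t,
\]
so that~\eqref{eq:PsiSigma} corresponds to $h(t)=\Hk_t(\Sigma)$. This functional is monotone and subadditive in $h$, and $\Psi_m[b]\le2\sqrt{b/m}$ for a constant $b$. As the integrand is nonincreasing,
\begin{equation}\label{eq:dyadic}
\Psi_m[h]\ \le\ \sum_{n\ge1}\min\big(2^{-n},\sqrt{2^{-n}h(2^{-n})/m}\big)\ \le\ 2\Psi_m[h].
\end{equation}

\subsection{Random periodic features}
As in~\cite{SJ}, $\pf$ is the set of $2\pi$-periodic maps $f:\R\to\mathbb C$ with zero mean and $|f|\le1$, and $F_k$ denotes the $k$-th Fourier coefficient of $f$. In~\eqref{eq:est}, $f,g\in\pf$, and the variables $\om_j\sim\Lambda$ and $\xi_j\sim\cl U([0,2\pi))$ are all independent. We use a relaxed form of the smoothness condition of~\cite{SJ}.

\begin{definition}[Mean modulus]\label{def:mod}
Let $\phi:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\phi(0)=0$. A $2\pi$-periodic map $f$ has \emph{mean modulus} $\phi$ if
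\[
\E_\xi\sup_{|r|\le\rho}|f(\xi+r)-f(\xi)|\le2\phi(\rho),\qquad\forall\rho\in[0,\pi].
\]
We set $\rho_t:=\max\{\rho\in[0,1]:\phi(\rho)\le t\}$ and $J_\phi:=\int_0^1\sqrt{\log(e/\rho_t)/t}\;\ud t\ge2$.
\end{definition}

A map is \emph{mean Lipschitz} with constant $L$ if the left-hand side is at most $L\rho$~\cite[Def.~3]{SJ}. We always take $L\ge1$. For a map bounded by one we may then choose $\phi(\rho)=\min(1,L\rho)$, which gives $\rho_t\ge t/L$ and
\begin{equation}\label{eq:JL}
J_\phi\le C\sqrt{\log(eL)}.
\end{equation}
This applies to $\cos$, $\sin$ and $\exp(\im\cdot)$ with $L=1$, and to the one-bit universal quantizer $q:=\sign\circ\cos$ with $L=4/\pi$~\cite[Prop.~6]{SJ}. The constant $J_\phi$ is also finite whenever $\phi(\rho)=O(\log^{-\beta}(1/\rho))$ near zero for some $\beta>1$.

Two invariances will be useful. A translation of $\Sigma$ is absorbed by the dither, so it does not change the law of the error. If $\Sigma$ lies in a subspace, we may replace $\om$ by its projection on that subspace. Neither operation changes the entropies.

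\subsection{Probabilistic tools}
We use Hoeffding's and McDiarmid's inequalities, as well as the Chernoff bound $\mathbb P[Z\le\E Z/2]\le e^{-\E Z/8}$ for a sum $Z$ of independent $[0,1]$-valued variables~\cite{BLM}. One pair $(\om_j,\xi_j)$ changes the error by at most $2/m$, hence
\begin{equation}\label{eq:conc}
\mathbb P\big[\pm(\Err_m^{f,g}(\Sigma)-\E\,\Err_m^{f,g}(\Sigma))\ge\epsilon\big]\le e^{-m\epsilon^2/2}.
\end{equation}
It is therefore enough to study expectations. We also need the following facts, where $\|\cdot\|$ is the supremum norm over an index set.
\begin{itemize}
\item \emph{Symmetrization}~\cite[Sec.~6.1]{LT}. For independent bounded processes $X_j$, $\E\|\sum(X_j-\E X_j)\|\le2\E\|\sum\sigma_jX_j\|$. If they are centered, $\E\|\sum\sigma_jX_j\|\le2\E\|\sum X_j\|$.
\item \emph{Contraction}~\cite[Thms~4.4 and~4.12]{LT}. For fixed bounded functions $X_j$, the quantity $\E\|\sum\sigma_jX_j\|$ is at most doubled if the $X_j$ are multiplied by complex numbers of modulus at most one. The same holds if real $X_j$ are composed with a $1$-Lipschitz map vanishing at $0$.
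\item \emph{Majorizing measures}~\cite{Tal87}. Let $(Y_x)$ be a bounded centered Gaussian process, and let $B(x,r):=\{y:\E(Y_x-Y_y)^2\le r^2\}$. There is a probability measure $\mu$ on the index set such that $\sup_x\int_0^\infty\sqrt{\log(1/\mu(B(x,r)))}\,\ud r\le C\,\E\sup_xY_x$.
\end{itemize}

We first separate the two maps. Call $a$ a \emph{$\phi$-map} if it is real, $2\pi$-periodic, bounded by one, and has mean modulus $\phi$. Define
\[
\mathsf S_m(a;\Sigma):=\E\sup_{\x\in\Sigma}\Big|\frac1m\sum_{j=1}^m\sigma_j\,a(\om_j^\top\x+\xi_j)\Big| .
\]

\begin{lemma}\label{lem:red}
If $f,g\in\pf$ have mean modulus $\phi$ and $\Sigma=\Sigma_1\cup\dots\cup\Sigma_S$, then
\[
\E\,\Err_m^{f,g}(\Sigma)\le64\,\Big(\max_{a,i}\mathsf S_m(a;\Sigma_i)+\sqrt{2\log S/m}\Big),
\]
where $a$ runs over the $\phi$-maps $\Re f,\Im f,\Re g,\Im g$.
\end{lemma}
\begin{proof}
Expand $fg^*$ into four products $ab$ of real maps, and write $ab=(a+b)^2/4-(a-b)^2/4$. The map $v\mapsto v^2/4$ is $1$-Lipschitz on $[-2,2]$. By symmetrization and contraction, each product thus contributes at most $8(\mathsf S_m(a;\Sigma)+\mathsf S_m(b;\Sigma))$. Next, by McDiarmid's inequality, the supremum over each $\Sigma_i$ is sub-Gaussian around its mean with variance factor $1/m$. The expected maximum of these $S$ suprema exceeds their largest mean by at most $\sqrt{2\log S/m}$.
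\end{proof}

\section{Phase codes}\label{sec:codes}

The features depend on a signal only through its phases $\om^\top\x$ modulo $2\pi$. We measure the complexity of $\Sigma$ by the information that a random message must carry for these phases to be estimated. Errors are weighted by $\ell(t):=\phi(|t|_\T)$, which is even and, by concavity of $\phi$, subadditive. The codes are only used in the analysis.

\begin{definition}[Phase code]
A \emph{phase code} consists of a distribution $P_{\x}$ of messages $w$ for each $\x\in\Sigma$, a reference distribution $\Pi$ on the same Euclidean space, and a real decoder $\theta(w,\om)$. Its \emph{rate} is $\sup_{\x}\KL(P_{\x}\|\Pi)$. It has \emph{distortion} $t$ if there is a map $\Delta:\R^d\to[0,1]$ with $\E_{\om\sim\Lambda}\Delta(\om)\le t$ and
\[
\E_{w\sim P_{\x}}\,\ell\big(\theta(w,\om)-\om^\top\x\big)\le\Delta(\om),\qquad\forall\x\in\Sigma,\ \om\in\R^d .
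\]
We denote by $\cl R_t(\Sigma,\Lambda)$ the infimum of the rates of codes with distortion $t$.
\end{definition}

The rate enters through the following standard PAC-Bayesian form of Bernstein's inequality.

\begin{lemma}\label{lem:pb}
Let $Y,Y_1,\dots,Y_m$ be i.i.d., and let $T(w,Y)$ be real with $|T|\le2$. Suppose that $\KL(P_{\x}\|\Pi)\le R$ and $\E_{w\sim P_{\x}}\E_YT^2\le v$ for all $\x$. Then
\[
\E\sup_{\x}\Big|\E_{w\sim P_{\x}}\Big[\frac1m\sum_jT(w,Y_j)-\E_YT(w,Y)\Big]\Big|\le2\sqrt{\frac{v(R+1)}m}+\frac{4(R+1)}m .
\]
\end{lemma}
\begin{proof}
Call $Z(w)$ the bracket and take $0<\lambda\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, both variables
\[
\Xi_\pm:=\E_{w\sim\Pi}\exp\big(\pm\lambda mZ(w)-\lambda^2m\,\E_YT(w,Y)^2\big)
\]
have mean at most one. The Donsker--Varadhan inequality $\E_PU\le\KL(P\|\Pi)+\log\E_\Pi e^U$ gives, for all $\x$ at once,
\[
\lambda m\,|\E_{P_{\x}}Z|\le R+\lambda^2mv+\log(\Xi_++\Xi_-).
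\]
The last term has mean at most $\log2$. Choose $\lambda=\min(1/2,\sqrt{(R+1)/(mv)})$.
\end{proof}

\begin{proposition}[Error bound from phase codes]\label{prop:code}
For every $\Sigma$, $\Lambda$, $m$ and every $\phi$-map $a$,
\[
\mathsf S_m(a;\Sigma)\le C\,\Psi_m\big[\,t\mapsto1+\cl R_t(\Sigma,\Lambda)\,\big].
\]
\end{proposition}
\begin{proof}
The trivial code, with a single message and $\theta=0$, shows that $\cl R_1=0$. Put $r_n:=1+\cl R_{2^{-n}}$, and let $N\ge0$ be the largest integer with $r_N\le m2^{-N}$. As $r_n$ is nondecreasing, $r_n/m\le2^{-n}$ holds exactly for $n\le N$. By~\eqref{eq:dyadic} and $\Psi_m[1]\ge m^{-1/2}$, it suffices to prove
\begin{equation}\label{eq:goal}
\mathsf S_m(a;\Sigma)\le m^{-1/2}+C\sum_{n=1}^N\sqrt{2^{-n}r_n/m}+C2^{-N}.
\end{equation}
For $0\le n\le N$, fix a code $(P^n_{\x},\Pi^n,\theta_n,\Delta_n)$ with distortion $2^{-n}$ and rate at most $r_n$, trivial for $n=0$. Define $a_n(\x;\om,\xi):=\E_{w\sim P^n_{\x}}a(\theta_n(w,\om)+\xi)$, and decompose
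\[
a(\om^\top\x+\xi)=a_0+\sum_{n=1}^N(a_n-a_{n-1})+\big(a(\om^\top\x+\xi)-a_N\big).
\]
The term $a_0=a(\xi)$ does not depend on $\x$ and contributes at most $m^{-1/2}$.

\emph{The increments.} Apply Lemma~\ref{lem:pb} with $Y=(\om,\xi,\sigma)$ to the pair of messages $(w,w')\sim P^n_{\x}\otimes P^{n-1}_{\x}$, with reference $\Pi^n\otimes\Pi^{n-1}$, $R=2r_n$, and
\[
T:=\sigma\big[a(\theta_n(w,\om)+\xi)-a(\theta_{n-1}(w',\om)+\xi)\big].
\]
This variable is centered in $Y$. By Def.~\ref{def:mod} and subadditivity,
\[
\E_\xi T^2\le2\E_\xi|T|\le4\ell(\theta_n-\theta_{n-1})\le4\ell(\theta_n-\om^\top\x)+4\ell(\theta_{n-1}-\om^\top\x).
\]
We may thus take $v=12\cdot2^{-n}$. Since $r_n/m\le2^{-n}$, the $n$-th increment contributes at most $C\sqrt{2^{-n}r_n/m}$.

\emph{The remainder.} We dominate it by a function that depends on $\x$ only through messages. Draw $w,w'$ independently from $P^N_{\x}$, write $\theta=\theta_N(w,\om)$ and $\theta'=\theta_N(w',\om)$, and now set
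\[
T:=\sup\big\{|a(\theta+\xi+r)-a(\theta+\xi)|\ :\ \ell(r)\le\ell(\theta-\theta')+2\Delta_N(\om)\big\}\in[0,2].
\]
Fix $\x$, $\om$ and $\xi$. By Markov's inequality, $\ell(\theta'-\om^\top\x)\le2\Delta_N(\om)$ with probability at least $1/2$ over $w'$. In that case $r=\om^\top\x-\theta$ is admissible in the supremum, whatever $w$ is. Therefore
\begin{equation}\label{eq:bracket}
|a(\om^\top\x+\xi)-a_N(\x;\om,\xi)|\le2\,\E_{w,w'}T .
\end{equation}
The admissible $r\in[-\pi,\pi]$ form an interval $[-\rho,\rho]$ with $\phi(\rho)\le\ell(\theta-\theta')+2\Delta_N(\om)$. Hence $\E_\xi T\le2\ell(\theta-\theta')+4\Delta_N(\om)$, and $\E_{w,w'}\E_{\om,\xi}T\le8\cdot2^{-N}$ for all $\x$. Lemma~\ref{lem:pb}, with $R=2r_N$ and $v=16\cdot2^{-N}$, gives
\[
\E\sup_{\x}\frac1m\sum_j\E_{w,w'}T(w,w',\om_j,\xi_j)\le8\cdot2^{-N}+C\sqrt{2^{-N}r_N/m}+Cr_N/m\le C'2^{-N}.
\]
With~\eqref{eq:bracket}, this bounds the remainder and proves~\eqref{eq:goal}.
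\end{proof}

\section{Approximation error analysis (convex signal sets)}\label{sec:convex}

In Secs.~\ref{sec:upper} and~\ref{sec:lower}, $\Sigma\subset\R^d$ is compact and convex, has nonempty interior, and contains $\bs0$. Its difference body $K:=\Sigma-\Sigma$ is symmetric and convex, and contains $\Sigma$. The Rogers--Shephard inequality $\vol K\le\binom{2d}{d}\vol\Sigma$~\cite{RS} yields
\begin{equation}\label{eq:RS}
\vol(2K)\le8^d\vol\Sigma .
\end{equation}

\subsection{Upper bound}\label{sec:upper}

The next lemma is the key step. Once a fraction $4\tau$ of the frequencies is discarded, the kernel entropy at the \emph{single} scale $\tau$ controls the cost of coding the remaining phases to \emph{any} precision.

\begin{lemma}\label{lem:layer}
For each $\tau\in(0,1]$ there is a closed set $A_\tau\subset\R^d$ with $\Lambda(A_\tau)\ge1-4\tau$ and the following property. For every distribution $\Lambda'$ carried by $A_\tau$ and every $t\in(0,1]$,
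\[
\cl R_t(\Sigma,\Lambda')\le C\,\big(\Hk_\tau(\Sigma)+d\big)\log\frac{e}{t\,\rho_{t/2}},
\]
where the kernel entropy is that of $\Lambda$.
\end{lemma}
\begin{proof}
Let $H:=\Hk_\tau(\Sigma)$. The set $\Sigma$ is covered by $e^H$ sets $\{\x\in\Sigma:\psi(\x-\y)\le\tau\}$ with $\y\in\Sigma$. Take the one of largest volume and translate it by $-\y$. This gives a set $B\subset K$ on which $\psi\le\tau$, with $\vol B\ge e^{-H}\vol\Sigma$. For $\uu$ uniform on $B$, define
\[
A_\tau:=\{\om:\ \E_{\uu}\cos(\om^\top\uu)\ge3/4\}.
\]
Since $\E_{\om}\E_{\uu}(1-\cos\om^\top\uu)=\E_{\uu}\psi(\uu)\le\tau$, Markov's inequality gives $\Lambda(A_\tau)\ge1-4\tau$.

\emph{The message.} Let $M:=\lceil4\pi/\rho_{t/2}\rceil$ and $N:=\lceil128\log(64M/t)\rceil$. Draw $k_1,\dots,k_N$ uniformly in $\{1,\dots,M\}$ and $\uu_1,\dots,\uu_N$ uniformly in $B$, all independently. The message is a list of noisy multiples of the signal,
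\[
w=(k_i,\bs v_i)_{i\le N},\qquad\bs v_i:=k_i\x+\uu_i .
\]

\emph{The rate.} By the usual volume argument, $K$ is covered by at most $(3M)^d$ sets $\y+K/M$. To draw from $\Pi$, choose one of the centers $\y$ uniformly, draw the $k_i$ as above, and draw the $\bs v_i$ independently and uniformly in $k_i\y+2K$. If $\x\in\y+K/M$, then $k_i\x+B\subset k_i\y+2K$ for all $i$. Hence
\[
\frac{\ud P_{\x}}{\ud\Pi}\le(3M)^d\Big(\frac{\vol(2K)}{\vol B}\Big)^N .
\]
By~\eqref{eq:RS}, the rate is at most $d\log(3M)+N(H+d\log8)$, which has the announced order.

\emph{The decoder.} Let $\theta(w,\om)$ be the first maximizer of
\[
\Gamma(\vartheta):=\frac1N\sum_{i=1}^N\cos(\om^\top\bs v_i-k_i\vartheta)
\]
over a grid of $16M$ equally spaced points of the circle. Fix $\om\in A_\tau$ and $\x\in\Sigma$, and put $\delta:=\om^\top\x-\vartheta$. The summands equal $\cos(\om^\top\uu_i+k_i\delta)$ and are i.i.d. At the grid point nearest to $\om^\top\x$ we have $|\delta|_\T\le\pi/(16M)$, so
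\[
\E\,\Gamma(\vartheta)\ge3/4-\pi/16>1/2 .
\]
At any grid point with $|\delta|_\T\ge4\pi/M$, the independence of $k_1$ and $\uu_1$ gives
\[
\E\,\Gamma(\vartheta)\le|\E e^{\im k_1\delta}|\le\frac1{M|\sin(\delta/2)|}\le\frac{\pi}{M|\delta|_\T}\le\frac14 .
\]
By Hoeffding's inequality and a union bound, $|\Gamma-\E\Gamma|<1/8$ on the whole grid, except with probability at most $32Me^{-N/128}\le t/2$. When this holds, $|\theta-\om^\top\x|_\T<4\pi/M\le\rho_{t/2}$, and thus $\ell(\theta-\om^\top\x)\le t/2$. Since $\ell\le1$, we can take $\Delta=t$ on $A_\tau$ and $\Delta=1$ elsewhere.
\end{proof}

We now sort the frequencies by the first scale at which they can be decoded.

\begin{proposition}[Upper bound from the kernel entropy]\label{prop:upper}
For every $\Lambda$, $m$ and every $\phi$-map $a$,
\[
\mathsf S_m(a;\Sigma)\le CJ_\phi\big(\Psi_m(\Sigma)+\sqrt{d/m}\big).
\]
\end{proposition}
\begin{proof}
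For $n\ge1$, let $A'_n:=A_{2^{-n}}\setminus\bigcup_{1\le n'<n}A_{2^{-n'}}$, $p_n:=\Lambda(A'_n)$ and $h_n:=\Hk_{2^{-n}}(\Sigma)+d$. These layers are disjoint, $\sum_np_n=1$, and $p_n\le8\cdot2^{-n}$. We ignore the layers with $p_n=0$, and let $\Lambda_n$ be $\Lambda$ conditioned on $A'_n$. By Lemma~\ref{lem:layer} and $J_\phi\ge2$,
\[
\int_0^1\sqrt{(1+\cl R_t(\Sigma,\Lambda_n))/t}\;\ud t\le CJ_\phi\sqrt{h_n}.
\]
Let $I_n:=\{j:\om_j\in A'_n\}$. Given $I_n$, the frequencies indexed by $I_n$ are i.i.d.\ with law $\Lambda_n$. Prop.~\ref{prop:code} and the bound $|a|\le1$ therefore give
\[
\E\Big[\sup_{\x\in\Sigma}\Big|\sum_{j\in I_n}\sigma_ja(\om_j^\top\x+\xi_j)\Big|\ \Big|\ I_n\Big]\le\min\big(|I_n|,\,CJ_\phi\sqrt{|I_n|h_n}\big).
\]
The right-hand side is concave in $|I_n|$, whose mean is $mp_n$. Summing over $n$,
\[
\mathsf S_m(a;\Sigma)\le\sum_{n\ge1}\min\big(p_n,CJ_\phi\sqrt{p_nh_n/m}\big)\le C'J_\phi\sum_{n\ge1}\min\big(2^{-n},\sqrt{2^{-n}h_n/m}\big).
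\]
We conclude by~\eqref{eq:dyadic} and the subadditivity of $\Psi_m$.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

We compare the error with the random Fourier sum
\[
\mathsf F_m(\Sigma):=\E\sup_{\x\in\Sigma}\Big|\frac1m\sum_{j=1}^m\sigma_je^{\im\om_j^\top\x}\Big| .
\]

\begin{lemma}\label{lem:fourier}
For every $\Lambda$ and $m$, $\ \mathsf F_m(\Sigma)\ge c\,\Psi_m(\Sigma)-C\sqrt{d/m}$.
\end{lemma}
\begin{proof}
Let $\wh\psi(\uu):=\frac1m\sum_j(1-\cos\om_j^\top\uu)$. For $t\in(0,1]$, define
\[
V(t):=\frac{\vol\{\uu\in K:\wh\psi(\uu)\le t/8\}}{\vol\Sigma},\qquad b(t):=\min\big(\Hk_t(\Sigma),mt/64\big).
\]

\emph{Volumes.} Take a maximal family of points $\x_i\in\Sigma$ with $\psi(\x_i-\x_{i'})>t$ for $i\ne i'$. By maximality it has at least $\exp\Hk_t(\Sigma)$ elements. The sets $\x_i+\{\uu\in K:\psi(\uu)\le t/4\}$ lie in $2K$, and they are disjoint since $\sqrt\psi$ is subadditive. By~\eqref{eq:RS}, each has volume at most $8^de^{-\Hk_t(\Sigma)}\vol\Sigma$. If instead $\psi(\uu)>t/4$, the Chernoff bound gives $\mathbb P[\wh\psi(\uu)\le t/8]\le e^{-mt/64}$. Hence $\E V(t)\le2\cdot8^de^{-b(t)}$. With probability at least $1/2$ we then have $2V(t)\le8^{d+1}e^{-b(t)}$, so that
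\begin{equation}\label{eq:V}
\E\sqrt{\log_+\tfrac1{2V(t)}}\ \ge\ \tfrac12\sqrt{b(t)}-C\sqrt d .
\end{equation}

\emph{Gaussian coefficients.} Define $\mathsf G$ like $\mathsf F_m(\Sigma)$, with $\gamma_j$ in place of $\sigma_j$. Given the frequencies, consider
\[
Y_{\x}:=\frac1{\sqrt m}\sum_j(\gamma_j\cos\om_j^\top\x+\gamma'_j\sin\om_j^\top\x),\qquad\x\in\Sigma .
\]
Its increments have variance $2\wh\psi(\x-\y)$. Let $\mu$ be a majorizing measure for $Y$, and draw $\x$ uniformly in $\Sigma$. By Fubini's theorem, $\E_{\x}\,\mu(B(\x,\sqrt t/2))\le V(t)$. For each $t$, this ball thus has measure at most $2V(t)$ with probability at least $1/2$ over $\x$. Averaging the majorizing measure bound over $\x$, and substituting $r=\sqrt t/2$, we find
\[
\E_{\gamma,\gamma'}\sup_{\x}Y_{\x}\ge c\int_0^1\sqrt{\log_+\tfrac1{2V(t)}}\ \frac{\ud t}{\sqrt t}.
\]
We now average over the frequencies. Since $\E\sup_{\x}Y_{\x}\le2\sqrt m\,\mathsf G$, \eqref{eq:V} yields
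\begin{equation}\label{eq:G}
\mathsf G\ge c_0\Psi_m(\Sigma)-C\sqrt{d/m}
\end{equation}
for a universal $c_0>0$.

\emph{From Gaussians to signs.} The variable $\gamma_j$ has the law of $\int_0^\infty\sigma_j1_{\{|\gamma_j|>r\}}\ud r$. Hence $\mathsf G\le\int_0^\infty\mathsf T(r)\,\ud r$, where
\[
\mathsf T(r):=\E\sup_{\x\in\Sigma}\Big|\frac1m\sum_j\sigma_j1_{\{|\gamma_j|>r\}}e^{\im\om_j^\top\x}\Big|.
\]
By Jensen's inequality, $\mathsf T(r)\le\mathsf F_m(\Sigma)$. For large $r$ we use our upper bound instead. For $1\le n\le m$, contraction and Prop.~\ref{prop:upper} give
\[
\mathsf F_n(\Sigma)\le2\mathsf S_n(\cos;\Sigma)+2\mathsf S_n(\sin;\Sigma)\le C\sqrt{m/n}\,\big(\Psi_m(\Sigma)+\sqrt{d/m}\big),
\]
because $\Psi_n\le\sqrt{m/n}\,\Psi_m$. Conditioning on the number $n$ of indices with $|\gamma_j|>r$, we obtain
\[
\mathsf T(r)=\E\big[\tfrac nm\mathsf F_n(\Sigma)\big]\le C\,\mathbb P[|\gamma_1|>r]^{1/2}\big(\Psi_m(\Sigma)+\sqrt{d/m}\big).
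\]
For a large enough universal $r_0$, it follows that $\mathsf G\le r_0\mathsf F_m(\Sigma)+\frac{c_0}2(\Psi_m(\Sigma)+\sqrt{d/m})$. Comparing with~\eqref{eq:G} ends the proof.
\end{proof}

The dither lets us extract one harmonic from any nontrivial pair of maps.

\begin{lemma}\label{lem:extract}
Let $f,g\in\pf$ be such that $fg^*$ is not almost everywhere zero. There is $c_1>0$, depending only on $f$ and $g$, such that $\E\,\Err_m^{f,g}(\Sigma)\ge c_1\mathsf F_m(\Sigma)-m^{-1/2}$.
\end{lemma}
\begin{proof}
Suppose that $X(\x;\om,\xi)$ is bounded, is centered for each $\x$, and satisfies $\sup_{\x}|\frac1m\sum_jX(\x;\om_j,\xi_j)|\le\Err_m^{f,g}(\Sigma)$. Let $\beta(\xi)$ be complex with $|\beta|\le1$. Symmetrization, contraction with the multipliers $\beta(\xi_j)$, and Jensen's inequality in the dither give
\begin{equation}\label{eq:extract}
\E\sup_{\x\in\Sigma}\Big|\frac1m\sum_j\sigma_j\,\E_\xi\big[\beta(\xi)X(\x;\om_j,\xi)\big]\Big|\le4\,\E\,\Err_m^{f,g}(\Sigma).
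\end{equation}
For any integer $k\ne0$ we also have $\mathsf F_m(k\Sigma)=\mathsf F_m(|k|\Sigma)\ge\mathsf F_m(\Sigma)$, by conjugation and because $\Sigma\subset|k|\Sigma$. Let $D_k$ be the Fourier coefficients of $fg^*$.

If $D_k\ne0$ for some $k\neq0$, we look at the diagonal $\y=\x$. Take $X=(fg^*)(\om^\top\x+\xi)-D_0$ and $\beta(\xi)=e^{-\im k\xi}$. Then $\E_\xi[\beta X]=D_ke^{\im k\om^\top\x}$, and~\eqref{eq:extract} gives the claim with $c_1=|D_k|/4$.

Otherwise $fg^*=D_0\ne0$ almost everywhere. As $f$ is nonzero and centered, $F_k\ne0$ for some $k\ne0$. We now look at $\y=\bs0$. Take $X=f(\om^\top\x+\xi)g^*(\xi)-\kappa_{f,g}(\x,\bs0)$ and $\beta(\xi)=f(\xi)e^{-\im k\xi}$. Then
\[
\E_\xi[\beta X]=D_0F_ke^{\im k\om^\top\x}-F_k\,\kappa_{f,g}(\x,\bs0).
\]
The last term does not depend on $\om$ and has modulus at most one, so it changes the left-hand side of~\eqref{eq:extract} by at most $m^{-1/2}$. The claim follows with $c_1=|D_0F_k|/4$.
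\end{proof}

\subsection{Uniform approximation error}

We can now state our main result.

\begin{proposition}[Two-sided uniform error for every kernel]\label{prop:main}
Let $\Lambda$ be any probability distribution on $\R^d$. Let $\Sigma$ be the union of $S$ nonempty compact convex sets $\Sigma_i$ of dimension at most $s$, with $s\ge1$. Let $f,g\in\pf$ have mean modulus $\phi$, and put $\Psi:=\max_i\Psi_m(\Sigma_i)$. Then, for every $m\ge1$,
\begin{equation}\label{eq:mainup}
\E\,\Err_m^{f,g}(\Sigma)\ \le\ CJ_\phi\big(\Psi+\sqrt{s/m}\big)+C\sqrt{\log S/m}.
\end{equation}
If $fg^*$ is not almost everywhere zero, there is $c_{f,g}>0$, depending only on $f$ and $g$, such that
\begin{equation}\label{eq:mainlow}
\E\,\Err_m^{f,g}(\Sigma)\ \ge\ c_{f,g}\,\Psi-\sqrt{s/m}.
\end{equation}
Each bound holds for $\Err_m^{f,g}(\Sigma)$ itself, up to an additive $\epsilon$, with probability at least $1-e^{-m\epsilon^2/2}$.
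\end{proposition}
\begin{proof}
If $\Sigma_i$ is a point, then $\Psi_m(\Sigma_i)=0$ and $\mathsf S_m(a;\Sigma_i)\le m^{-1/2}$. Otherwise we translate $\Sigma_i$ so that it contains $\bs0$, and work in its linear span. The results above then apply to $\Sigma_i$, in dimension at most $s$. Lemma~\ref{lem:red} and Prop.~\ref{prop:upper} give~\eqref{eq:mainup}.

The error increases with the signal set, so Lemmas~\ref{lem:fourier} and~\ref{lem:extract} give $\E\,\Err_m^{f,g}(\Sigma)\ge cc_1\Psi-C_1\sqrt{s/m}$ for some $C_1\ge1$. The left-hand side is nonnegative, so we may divide the right-hand side by $C_1$. This proves~\eqref{eq:mainlow}. The last claim is~\eqref{eq:conc}.
\end{proof}

With $S=1$ and~\eqref{eq:JL}, this is~\eqref{eq:intro}. The condition on $fg^*$ holds whenever $\kappa_{f,g}(\x,\x)\ne0$.

\begin{remark}
Convexity cannot simply be dropped, even for $d=1$ and $f=g=\exp(\im\cdot)$. Let $\Lambda$ be uniform on $n$ rationally independent numbers. For each set $I$ of at most $m$ of them, Kronecker's theorem provides $x_I\in\R$ with $\cos(\omega x_I)\le-1/2$ for $\omega\in I$, and $\cos(\omega x_I)\ge1-1/n$ for the other frequencies. Let $\Sigma$ consist of $0$ and these points. Then $\psi(x_I)\le(2m+1)/n$, so $\Psi_m(\Sigma)\le(2m+1)/n$. Yet for large $n$, taking for $I$ the sampled frequencies shows that the error is always at least $1$.
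\end{remark}

\section{Arbitrary compact signal sets}\label{sec:compact}

We return to the hypotheses of~\cite{SJ}. The set $\Sigma$ is only compact, $f,g\in\pf$ are mean Lipschitz with constant $L$, and~\eqref{eq:CL} holds with $0<C_\Lambda<\infty$.

\subsection{The initial covering radius}

The proof of~\cite[Prop.~5]{SJ} bounds the mean oscillation of a feature over a ball of radius $\eta$ by $L\eta C_\Lambda$. However, the phase $\om^\top\bs r$ ranges over $[-\eta\|\om\|_2,\eta\|\om\|_2]$ on that ball. The argument therefore requires $\E\|\om\|_2$ in place of $C_\Lambda$, which can shrink the covering radius by a factor of order $\sqrt d$. The next result shows that part of this loss is real. As in~\cite{DMS}, we flip the bits whose dithers are closest to a jump.

\begin{proposition}[A small ball with a large error]\label{prop:counter}
Let $\Lambda=\cl N(\bs0,\bs I_d)$, $0<\epsilon\le1/20$ and $m\ge3/\epsilon$. Suppose that $\eta:=32\pi\epsilon\sqrt{\epsilon m/d}\le\epsilon$, and let $\Sigma=\eta\mathbb B_2^d$. Then $\cl H_\eta(\Sigma)=0$, but $\Err_m^{q,q}(\Sigma)>\epsilon$ with probability at least $1/2$.
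\end{proposition}
\begin{proof}
Put $\rho:=8\pi\epsilon<\pi/2$ and $k:=\lceil\epsilon m\rceil\le2\epsilon m$. Each $\xi_j$ falls in $(\pi/2-\rho,\pi/2)$ with probability $4\epsilon$. By the Chernoff bound, at least $k$ of them do so, with probability at least $1-e^{-\epsilon m/2}\ge3/4$. Condition on such a dither, and let the rows of $\bs A\in\R^{k\times d}$ be the first $k$ corresponding frequencies.

The minimal-norm solution of $\bs A\x=\rho\bs1$ satisfies $\|\x\|_2^2=\rho^2\bs1^\top(\bs A\bs A^\top)^{-1}\bs1$. The inverse Wishart matrix $(\bs A\bs A^\top)^{-1}$ has mean $\bs I_k/(d-k-1)$, and $\eta\le\epsilon$ implies $d\ge2k+2$. By Markov's inequality, $\|\x\|_2^2\le8\rho^2k/d\le\eta^2$ with probability at least $3/4$.

On this event $\x\in\Sigma$, and the $k$ selected bits of $\x$ and $\bs0$ are opposite. Thus $\wh\kappa_{q,q}(\x,\bs0)\le1-2k/m\le1-2\epsilon$. On the other hand, $\kappa_{q,q}(\x,\bs0)=1-\frac2\pi\E_{\om}|\om^\top\x|_\T\ge1-\frac2\pi\eta>1-\epsilon$.
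\end{proof}

Here we may take $C_\Lambda=1$. Fix $\epsilon$, then a large $m$, and let $d$ grow until $\eta$ is below the covering radius of~\cite[Prop.~5]{SJ}, which does not depend on $d$. That statement would then bound the failure probability by $3e^{-m\epsilon^2/64}<1/2$, in contradiction with Prop.~\ref{prop:counter}.

\subsection{An alternative bound}

A second phase code gives the right radius. It perturbs the signal by Gaussian noise, a common device in PAC-Bayesian analysis~\cite{Cat}.

\begin{proposition}[Uniform error from the Kolmogorov entropy]\label{prop:compact}
Under the hypotheses of this section,
\begin{equation}\label{eq:multi}
\E\,\Err_m^{f,g}(\Sigma)\le C\,\Psi_m[h],\qquad h(t):=1+\inf_{\eta>0}\Big(\cl H_\eta(\Sigma)+d\,\Big(\frac{\eta LC_\Lambda}{t}\Big)^2\Big).
\end{equation}
In particular, $\Err_m^{f,g}(\Sigma)\le\epsilon$ with probability at least $1-e^{-m\epsilon^2/8}$, provided that
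\begin{equation}\label{eq:single}
m\ge C\epsilon^{-2}\big(1+\cl H_\eta(\Sigma)\big)\qquad\text{with}\qquad\eta=\frac{c\,\epsilon}{LC_\Lambda}\sqrt{\frac{\epsilon m}{d}} .
\end{equation}
\end{proposition}
\begin{proof}
Averaging~\eqref{eq:CL} over a standard Gaussian $\uu$ gives $\E\|\om\|_2\le\sqrt{\pi d/2}\,C_\Lambda$. Fix $t$ and $\eta$, and let $\nu:=t/(\sqrt{\pi d/2}\,LC_\Lambda)$. Take $P_{\x}=\cl N(\x,\nu^2\bs I_d)$ and $\theta(\bs w,\om)=\om^\top\bs w$. For $\phi(\rho)=\min(1,L\rho)$ we can choose $\Delta(\om)=\min(1,L\nu\|\om\|_2)$, so this code has distortion $t$.

Let $\Pi$ be the uniform mixture of the $P_{\y}$ over an optimal $\eta$-covering of $\Sigma$. If $\y$ is a center within distance $\eta$ of $\x$, then
\[
\KL(P_{\x}\|\Pi)\le\cl H_\eta(\Sigma)+\KL(P_{\x}\|P_{\y})\le\cl H_\eta(\Sigma)+\eta^2/(2\nu^2).
\]
Hence $1+\cl R_t\le h(t)$, and Prop.~\ref{prop:code} gives $\mathsf S_m(a;\Sigma)\le C\Psi_m[h]$ for every $\phi$-map $a$. Lemma~\ref{lem:red} then proves~\eqref{eq:multi}.

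Now use the same $\eta$ for all $t$. A direct integration gives $\Psi_m[t\mapsto b/t^2]\le3(b/m)^{1/3}$, so
\[
\E\,\Err_m^{f,g}(\Sigma)\le C\sqrt{\frac{1+\cl H_\eta(\Sigma)}m}+C\Big(\frac{d\,\eta^2L^2C_\Lambda^2}{m}\Big)^{1/3}.
\]
Under~\eqref{eq:single}, with suitable constants, this is at most $\epsilon/2$. We conclude by~\eqref{eq:conc}.
\end{proof}

When $m\ge d/\epsilon$, the radius in~\eqref{eq:single} is, up to a constant, at least the one announced in~\cite{SJ}. When $m\le cd/\epsilon$, Prop.~\ref{prop:counter} shows that it cannot be enlarged by more than a constant factor. The multiscale bound~\eqref{eq:multi} gives more on structured sets.

\begin{example}
The running example of~\cite{SJ} is the set of signals of norm at most $R$ in a union of $S$ subspaces of dimension $s$. On each subspace, \eqref{eq:CL} holds with the same constant, $d$ becomes $s$, and $\cl H_\eta\le s\log(1+2R/\eta)$. Take $\eta=t/(LC_\Lambda)$ in the bound on $\mathsf S_m$ just proved, and apply Lemma~\ref{lem:red}. The error is then at most $\epsilon$, with probability at least $1-e^{-m\epsilon^2/8}$, as soon as
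\[
m\ge C\epsilon^{-2}\big(s\log(e+RLC_\Lambda)+\log S\big).
\]
This removes the factor $\log(1/\epsilon)$ from the condition announced in~\cite{SJ}. More generally, suppose that $\cl H_\eta(\Sigma)\le s\log(1+R/\eta)$ for all $\eta$, with $s\ge1$, as for bounded low-rank matrices. The choice $\eta=t\sqrt{s/d}/(LC_\Lambda)$ shows that $m\ge C\epsilon^{-2}s\log(e+RLC_\Lambda\sqrt{d/s})$ suffices.
\end{example}

\section{Semi-quantized random Fourier features}\label{sec:semi}

For a real kernel, $\kappa_{q,\cos}=\frac2\pi\kappa$~\cite[Sec.~6]{SJ}. The semi-quantized estimator $\frac\pi2\wh\kappa_{q,\cos}$ of $\kappa$ thus has uniform error $\frac\pi2\Err_m^{q,\cos}$. We compare it with the error $\Err_m^{\rm RFF}$ of the full-precision features $f=g=\exp(\im\cdot)$.

\begin{corollary}[The cost of one-bit quantization]\label{cor:free}
For every $\Lambda$, every compact convex $\Sigma\subset\R^d$, every $m$, and each of the pairs $(f,g)=(q,\cos)$, $(q,q)$ and $(\cos,\cos)$,
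\[
\E\,\Err_m^{f,g}(\Sigma)+\sqrt{d/m}\ \asymp\ \E\,\Err_m^{\rm RFF}(\Sigma)+\sqrt{d/m}\ \asymp\ \Psi_m(\Sigma)+\sqrt{d/m}.
\]
There is a universal $C_0\ge1$ such that, if $\min(m,\Hk_{1/2}(\Sigma))\ge C_0d$, then
\[
\E\,\Err_m^{f,g}(\Sigma)\ \asymp\ \E\,\Err_m^{\rm RFF}(\Sigma)\ \asymp\ \Psi_m(\Sigma).
\]
\end{corollary}
\begin{proof}
Apply Prop.~\ref{prop:main} to these four fixed pairs. Under the last condition,
\[
\Psi_m(\Sigma)\ge\tfrac12\min\big(1,\sqrt{\Hk_{1/2}(\Sigma)/m}\big)\ge\tfrac12\sqrt{C_0d/m},
\]
which absorbs the additive terms when $C_0$ is large.
\end{proof}

The condition on $\Hk_{1/2}$ asks, roughly, that $\Sigma$ be several bandwidths wide. In general the upper bound does need an additive term, since the ball of Prop.~\ref{prop:counter} has $\Psi_m(\Sigma)\le\eta^2/2$, which vanishes as $d$ grows.

We also find that the entropy condition of Marcus~\cite{Mar} decides when the Monte Carlo rate is reached for general maps.

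\begin{corollary}[Characterization of the rate $m^{-1/2}$]\label{cor:rate}
Let $\Sigma$ be compact and convex. Let $f,g\in\pf$ have a mean modulus with $J_\phi<\infty$, and suppose that $fg^*$ is not almost everywhere zero. Then $\E\,\Err_m^{f,g}(\Sigma)\to0$ for every kernel, and
\[
\E\,\Err_m^{f,g}(\Sigma)=O(m^{-1/2})\quad\Longleftrightarrow\quad\int_0^1\sqrt{\Hk_t(\Sigma)/t}\;\ud t<\infty .
\]
\end{corollary}
\begin{proof}
By dominated convergence, $\Psi_m(\Sigma)\to0$. By monotone convergence, $\sqrt m\,\Psi_m(\Sigma)$ increases to the integral. Apply Prop.~\ref{prop:main}.
\end{proof}

\begin{example}\label{ex:laplace}
Let $\sik(\uu)=\exp(-\|\uu\|_p^p)$ with $1\le p\le2$, and let $\Sigma$ be the $\ell_p$-ball of radius $R$. This includes the Gaussian kernel and the Laplace kernel, for which~\eqref{eq:CL} fails. Comparing volumes gives $\Hk_{1/2}(\Sigma)\ge d\log R$ and $\Hk_t(\Sigma)\le d\log(1+2R/t)$. For $\log R\ge C_0$ and $m\ge d\log R$, Cor.~\ref{cor:free} yields
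\[
\E\sup_{\x,\y\in\Sigma}\big|\tfrac\pi2\wh\kappa_{q,\cos}(\x,\y)-\kappa(\x,\y)\big|\ \asymp\ \sqrt{\frac{d\log R}{m}} .
\]
This example also shows that the factor $\sqrt{\log(eL)}$ in~\eqref{eq:intro} is optimal. For an integer $L$, the error of $f=g=\cos(L\,\cdot)$ on $\Sigma$ has the law of $\Err_m^{\cos,\cos}(L\Sigma)$, whose mean has order $\sqrt{d\log(LR)/m}$ for large $m$.
\end{example}

\begin{example}
Slower rates do occur. Let $d=1$, $\Sigma=[0,1]$ and $\beta>0$. Set $\sik(u)=1-(1+\beta-\log|u|)^{-\beta}$ for $|u|\le1$, and extend it along its tangents until it reaches zero. This function is convex and nonincreasing on $\R_+$, hence positive definite by P\'olya's criterion. Here $\Hk_t(\Sigma)=t^{-1/\beta}+O(1)$. For all the maps of Cor.~\ref{cor:rate}, the expected error is therefore $O(m^{-1/2})$ if $\beta>1$. As $m\to\infty$, it has exact order $m^{-1/2}\log m$ if $\beta=1$, and $m^{-\beta/(1+\beta)}$ if $\beta<1$.
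\end{example}

\section{Conclusion}\label{sec:concl}

On convex signal sets, the uniform error of asymmetric random periodic features is determined by the entropy of the set in the metric of the kernel, up to constants and an additive $\sqrt{d/m}$. No assumption on the frequency distribution is needed, and discontinuous maps behave like the complex exponential. On arbitrary compact sets, we obtained a bound in terms of the Kolmogorov entropy whose covering radius is optimal in high dimension.

Two questions are left open. For a general compact set we only have an upper bound, and the remark after Prop.~\ref{prop:main} shows that $\Psi_m$ cannot describe the error there. For convex sets that are small compared to the bandwidth, the term $\sqrt{d/m}$ may dominate $\Psi_m$, and our bounds do not match. A finer description of that regime would have to depend on the maps themselves.

\end{document}
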